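\documentclass[final,narrowdisplay]{elsart1p}

\usepackage{amsmath,amssymb}
\usepackage{algorithm,algorithmic}

\newcommand{\bE}{\mathbb{E}}
\newcommand{\bZ}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ri}{\mathrm{i}}

\begin{document}
\begin{frontmatter}
\title{How Close to Haar Can a Smooth Filter Bank Be? Sharp Bounds for Biorthogonal Haar Domain Testing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The Bi-Haar filter bank allows Poisson counts to be tested almost as in the Haar domain, and to be reconstructed smoothly. Under the null hypothesis, its coefficients have correlation $r=(1+2^{-5})^{-1/2}$ with the Haar ones. In this paper, we determine how far this compromise can be pushed. We consider all 1D finite filter banks with the Haar analysis low-pass filter, a zero-mean high-pass filter with $4L+2$ taps centered on the Haar pair, and a synthesis scaling function in the Sobolev space $H^s$. For any fixed $s_0>1/2$, we prove that the infimum of $r^{-2}-1$ is $(\pi^2+o(1))/\log_2^3(L/s)$ as $L/s\to\infty$, uniformly in $s\geq s_0$. Thus any smoothness is compatible with coefficients arbitrarily close to Haar, but the filter length must grow exponentially in $(1-r)^{-1/3}$. We deduce the exact asymptotics of the best attainable agreement with Haar, both for the decisions of one-sided tests and for their thresholds, in the worst case over a known background intensity. The lower bound extends to general refinable functions, including those of orthonormal wavelets.
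\end{abstract}
\end{frontmatter}

\section{Introduction}
\label{sec:intro}
Photon-counting instruments deliver independent counts $v_i\sim\cP(\lambda_i)$, $i\in\bZ$, from which the intensities $\lambda_i$ have to be recovered. One way of doing so is to apply a hypothesis test (HT) to each wavelet coefficient at a given false positive rate (FPR), and to reconstruct from the significant coefficients only. The wavelet then has two tasks. Its analysis side should give coefficients with a known null distribution, and its synthesis side should be smooth.

The Haar wavelet performs the first task \cite{Kolaczyk1997}, since its coefficients follow the Skellam law \cite{Skellam1946}, but it fails at the second. For other filters, the null law can be computed numerically \cite{Soumagnac2026}. Zhang, Fadili, Starck and Digel \cite{Zhang2008} took a different route. They keep the Haar tests and apply them to the biorthogonal Haar (Bi-Haar) coefficients, which are Haar coefficients plus a perturbation of relative variance $\eta=2^{-5}$, rescaled by $r=(1+\eta)^{-1/2}$. They show that the Haar $p$-values remain usable at high and at low intensities, while the synthesis function becomes almost Lipschitz. It is natural to ask whether a longer filter can make the perturbation smaller, the reconstruction smoother, or both. The classical smoother relatives of Bi-Haar \cite{CDF1992,Donoho1993} move away from Haar: their $\eta$ increases to $4/\pi-1$. In the other direction, imposing a second vanishing moment on a filter with $4L+2$ taps only forces $\eta\geq cL^{-3}$.

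In this paper, we show that neither of these reflects the true trade-off. For Sobolev smoothness $s\geq s_0>1/2$ and $L/s\to\infty$, the best possible $\eta$ is asymptotic to
\[ \frac{\pi^2}{\log_2^3(L/s)} . \]
The bound holds for every filter bank of that length with the Haar low-pass filter, and it is attained by explicit antisymmetric filters. For fixed $s>1/2$, the leading term does not depend on $s$. A little more Sobolev smoothness than Haar has therefore costs as much, to first order, as a hundred derivatives.

Our proofs draw on two lines of earlier work. The first relates the regularity of a scaling function to the cycles and invariant measures of the doubling map \cite{CohenConze1992,FanLau1998,PollicottWeiss2008}, and improves regularity by placing zeros of the filter away from the Nyquist frequency \cite{Volkmer1995,Ojanen1998}. Those works compute or maximize smoothness, with no constraint on the distance to Haar. The second concerns unavoidable sets of words. A set of binary words of length $k$ which meets every infinite sequence must have density at least about $1/k$, because it must meet every cyclic word, and this density is attained \cite{Mykkeltveit1972,Champarnaud2004}. See \cite{HareSidorov2017} for the dynamical version, and \cite{Zheng2020} for the link with schemes that select local minima. We need weighted versions of both facts, and a lower bound which allows the filter to attenuate orbits without blocking them. To our knowledge, the trade-off above has not been determined before, even in order of magnitude.

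Section~\ref{sec:banks} describes the filter banks and states the main theorem, followed by the lower bound in Section~\ref{subsec:lower} and the construction in Section~\ref{subsec:upper}. Section~\ref{sec:res} gives the consequences for HTs and a bound valid at every length. Section~\ref{sec:conc} concludes. The proofs of the propositions are in the appendices.

\section{Smooth filter banks near Haar}
\label{sec:banks}

\subsection{Filter banks with the Haar low-pass filter}
\label{subsec:class}
Put $a_0[n]=v_n$. The unnormalized Haar approximation and detail coefficients are
\[ a_j[n]=a_{j-1}[2n]+a_{j-1}[2n+1],\qquad d^h_j[n]=a_{j-1}[2n]-a_{j-1}[2n+1]. \]
At each scale the $a_j[n]$ are again independent Poisson counts, which is the reason for keeping this low-pass filter. Given a finitely supported real sequence $u=(u_l)$ with $\sum_l u_l=0$, we define
\begin{equation}
\label{eq:lift}
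d^u_j[n]=r\Big(d^h_j[n]+\sum_l u_l\,a_j[n+l]\Big),\qquad \eta=\eta(u):=\sum_l u_l^2,\qquad r:=(1+\eta)^{-1/2}.
\end{equation}
This is a lifting step \cite{Sweldens1996}. Up to a constant factor and an even shift, (\ref{eq:lift}) gives every finite zero-mean high-pass filter which allows perfect reconstruction by finite filters. Indeed, the polyphase determinant must be a monomial, and here it is the difference of the two polyphase components of the high-pass filter. Haar is $u=0$, and Bi-Haar is $u_{\pm1}=\pm\frac18$. We call $u$ \emph{odd} if $u_{-l}=-u_l$; the high-pass filter is then antisymmetric.

The null hypothesis $H_0$ is that the intensity is constant on the support of the coefficient. We drop $j$ and $n$, and write $\lambda$ for the mean of $a_j[n]$. Under $H_0$, the two terms in the parenthesis of (\ref{eq:lift}) are centered and uncorrelated, with variances $\lambda$ and $\lambda\eta$. Hence $d^u$ has the same variance as $d^h$, as in \cite{Zhang2008}, and \emph{$r$ is the correlation between $d^u$ and $d^h$}.

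Inverting (\ref{eq:lift}) gives the synthesis low-pass filter $\tilde h_{2n}=\frac12(1_{\{n=0\}}-u_{-n})$, $\tilde h_{2n+1}=\frac12(1_{\{n=0\}}+u_{-n})$. Its frequency response is
\begin{equation}
\label{eq:mask}
m(x)=\sum_n\tilde h_ne^{-2\pi\ri nx}=e^{-\pi\ri x}\cos(\pi x)\,Q(x),
\end{equation}
where
\begin{equation}
\label{eq:QU}
Q(x)=1+U(x)\tan\pi x,\qquad U(x)=-\ri\sum_l u_le^{4\pi\ri lx},\qquad \int_0^1|U|^2=\eta .
\end{equation}
Since $U(1/2)=0$, $Q$ is a trigonometric polynomial of period $1$, and $Q(0)=1$. The synthesis scaling function is the compactly supported distribution $\phi$ given by $\hat\phi(\xi)=\prod_{j\geq1}m(2^{-j}\xi)$. For $s>0$, it belongs to $H^s$ when $\int|\xi|^{2s}|\hat\phi(\xi)|^2d\xi<\infty$.

\subsection{The optimal correlation}
\label{subsec:main}
Let $\cU(L,s)$ be the set of all $u$ as above such that $u_l=0$ for $|l|>L$ and $\phi\in H^s$. The high-pass filter then has at most $4L+2$ taps, and $Q$ has degree at most $2L$. Throughout the paper we write
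\[ K:=\log_2(L/s). \]

\begin{thm}
\label{thm:main}
Fix $s_0>1/2$. As $L/s\to\infty$, uniformly in $s\geq s_0$,
\begin{equation}
\label{eq:main}
\inf_{u\in\cU(L,s)}\eta(u)=\frac{\pi^2+o(1)}{K^3}.
\end{equation}
The same holds if the infimum is restricted to odd $u$.
\end{thm}

Equivalently, the least $L$ which allows smoothness $s\geq s_0$ with a perturbation of at most $\eta$ satisfies
\[ \log_2(L/s)\sim(\pi^2/\eta)^{1/3}\qquad(\eta\to0). \]
The value $1/2$ cannot be lowered, since Haar itself has $\phi\in H^s$ for all $s<1/2$. A compactly supported function with H\"older exponent $\gamma$ lies in $H^s$ for all $s<\gamma$. The lower bound thus applies to every filter bank whose synthesis function is, like that of Bi-Haar, almost Lipschitz.

For comparison, consider the family of \cite{CDF1992,Donoho1993}. Let
\begin{equation}
\label{eq:BR}
B_R(p):=\sum_{i=R}^{2R-1}\binom{2R-1}{i}p^i(1-p)^{2R-1-i}
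\end{equation}
be the half-band polynomial of \cite{Daubechies1988}. The family is given by $\cos^2(\pi x)Q(x)=B_R(\cos^2\pi x)$, with $R=1$ for Haar and $R=2$ for Bi-Haar. On $|x|<1/4$, $|U(x)|$ increases with $R$ to $|\tan\pi x|$, so that $\eta$ increases to $4/\pi-1$.

Theorem~\ref{thm:main} follows from the next two propositions.

\subsection{Lower bound}
\label{subsec:lower}
The lower bound does not use the special form (\ref{eq:QU}). It holds for any finite low-pass filter with $m(0)=1$ and $m(1/2)=0$, and in particular for orthonormal wavelets. The proof is in Appendix~\ref{app:lower}.

\begin{prop}
\label{prop:lower}
Fix $s_0>1/2$. Let $Q$ be any trigonometric polynomial of degree at most $2L$ with $Q(0)=1$, and let $m(x)=e^{-\pi\ri x}\cos(\pi x)Q(x)$. If the associated $\phi$ is in $H^s$ with $s\geq s_0$, then
\begin{equation}
\label{eq:D}
D:=\int_0^1\big(|\cos\pi x|-|m(x)|\big)_+^2\,dx\;\geq\;\frac{\pi^2-o(1)}{2K^3}\qquad(K\to\infty),
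\end{equation}
where the $o(1)$ depends only on $K$ and $s_0$.
\end{prop}

For the filters (\ref{eq:QU}), the integrand in (\ref{eq:D}) is at most $|U(x)|^2$, and it vanishes unless $\mathrm{Re}\,U(x)\tan\pi x<0$. A shift by $1/2$ leaves $U$ unchanged and reverses the sign of $\tan\pi x$. So this last condition holds at no more than one of $x$ and $x+1/2$. It follows that $\eta\geq2D$, which is the lower bound in (\ref{eq:main}).

\subsection{Filter banks attaining the bound}
\label{subsec:upper}
Let $\|x\|$ be the distance from $x$ to $\bZ$, and let $\delta(x):=\|x-1/2\|$ be the distance to the Nyquist frequency. The idea is as follows. To make $\hat\phi$ decay quickly, it is enough to cut deep notches in $m$ on a set which the orbits $x,2x,4x,\dots$ keep visiting. By (\ref{eq:QU}), a notch at $x$ costs $|U(x)|^2=\tan^2\pi\delta(x)$, which is small near $1/2$. We therefore cut an orbit when it is about as close to $1/2$ as it will be during its next $k$ steps:
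\begin{equation}
\label{eq:E}
E:=\big\{x:\ \delta(x)\leq\tfrac16\ \text{ and }\ \delta(x)\leq\delta(2^ix)+k^{-2}\ \text{ for }1\leq i\leq k\big\}.
\end{equation}
This set has measure of order $1/k$, and most of it lies at a distance of order $1/k$ from $1/2$. The cost is then of order $k^{-3}$, while resolving $E$ takes about $2^k$ taps. The construction is summarized below.

\begin{algorithm}[H]
\caption{A smooth filter bank near Haar, given $s>1/2$ and a large integer $k$}
\label{alg:design}
\begin{algorithmic}[1]
\STATE Set $\rho=k^{-2}2^{-k}$, $\sigma=\lceil s\rceil+2$ and $R=2\sigma k^3$.
\STATE Take the Fej\'er kernel of least degree having mass at most $1/16$ on $\{\|x\|>\rho/2\}$. Convolve it with the indicator of the $\rho/2$-neighborhood of $E$ to obtain $f_*$.
\STATE With $f_0=(\cos\pi x)^{2k^4}$ and $f_1=(\sin\pi x)^{2k^4}$, set $f=f_1+(1-f_0-f_1)f_*$.
\STATE Set $\chi=B_R(f)$.
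\STATE Set $U(x)=\chi(x+1/2)\tan\pi x-\chi(x)\cot\pi x$.
\STATE Read off the odd sequence $u$ from $U(x)=2\sum_{l\geq1}u_l\sin4\pi lx$.
\end{algorithmic}
\end{algorithm}

\begin{prop}
\label{prop:upper}
There are absolute constants $k_1$ and $C$ such that, for all $k\geq k_1$ and $s>1/2$, Algorithm~\ref{alg:design} gives an odd $u$ with the following properties:
\begin{enumerate}
\item[(i)] $u_l=0$ for $|l|>Csk^52^k$;
\item[(ii)] $\phi\in H^s$, and its integer translates are biorthogonal to those of $1_{[0,1]}$;
\item[(iii)] $\eta(u)\leq(\pi^2+o(1))k^{-3}$ as $k\to\infty$, uniformly in $s$.
\end{enumerate}
\end{prop}

The proof is in Appendix~\ref{app:upper}. The largest $k$ with $Csk^52^k\leq L$ satisfies $k\sim K$. This gives the upper bound in (\ref{eq:main}) and completes the proof of Theorem~\ref{thm:main}.

\section{Consequences}
\label{sec:res}

\subsection{Haar tests vs.\ tests in a smooth filter bank}
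\label{subsec:tests}
We measure the agreement with the Haar HT in two ways. The intensity $\lambda$ is supposed known, and all probabilities are under $H_0$.

The first measure compares decisions. The one-sided Haar test rejects when $d^h\geq k_0$, where $k_0\geq1$ is an integer, and its FPR is $p_H=\Pr(d^h\geq k_0)$. We allow the test on $d^u$ to use the best possible threshold, and set
\[ \Delta_\alpha(u):=\sup_{\lambda,\,k_0:\ p_H\leq\alpha}\ \inf_{t}\ \Pr\big(\text{exactly one of }d^u\geq t,\ d^h\geq k_0\text{ holds}\big). \]

The second measure depends only on the two null distributions. Let $t_u(\alpha;\lambda)$ and $t_h(\alpha;\lambda)$ be the $(1-\alpha)$-quantiles of $d^u$ and $d^h$. The relative mean square error made by using the Haar thresholds in place of the exact ones is, in the worst case,
\[ \Theta(u):=\sup_{\lambda>0}\ \frac1\lambda\int_0^1\big(t_u(\alpha;\lambda)-t_h(\alpha;\lambda)\big)^2d\alpha . \]

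Let $\Phi$ be the standard normal \textit{cdf} and $z_\alpha=\Phi^{-1}(1-\alpha)$. The following is proved in Appendix~\ref{app:tests}.

\begin{prop}
\label{prop:tests}
Fix $s_0>1/2$ and $\alpha\in(0,1/2]$. As $L/s\to\infty$, uniformly in $s\geq s_0$,
\[ \inf_{u\in\cU(L,s)}\Delta_\alpha(u)=\frac{e^{-z_\alpha^2/2}+o(1)}{K^{3/2}},\qquad\quad \inf_{u\in\cU(L,s)}\Theta(u)=\frac{\pi^2+o(1)}{K^{3}} . \]
Both are attained asymptotically by the filters of Algorithm~\ref{alg:design}, the first with the threshold $t=r(k_0-\frac12)$.
\end{prop}

In particular, taking $\alpha=1/2$, these filters satisfy
\[ \big|\Pr\big(d^u\geq r(k_0-\tfrac12)\big)-p_H\big|\leq(1+o(1))K^{-3/2} \]
simultaneously for all intensities, all scales and all $k_0\geq1$. Smooth filter banks can thus reproduce the Haar $p$-values to any absolute accuracy. For fixed $s>1/2$, however, no design makes the worst-case error in the decisions or in the thresholds decrease like a power of the filter length.

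\subsection{A bound valid at every length}
\label{subsec:anyL}
Membership in $H^s$ is a property of the limit of fine scales. Our last result, proved in Appendix~\ref{app:anyL}, shows that a small $\eta$ has a second price, which no filter length can remove. The spectrum of $\phi$ stays as large as that of the Haar staircase, up to a constant, over a number of octaves of order $\eta^{-1/3}$.

\begin{prop}
\label{prop:anyL}
There is an absolute constant $c>0$ such that, for every $u$ and every integer $N\geq1$ with $N^3\eta(u)\leq c$, we have $|\hat\phi(\xi)|\geq c/\xi$ on at least a quarter of the interval $[2^{N-2},2^{N-1}]$.
\end{prop}

Consequently, for fixed $s>1/2$ and small $\eta$, the $H^s$ norm of $\phi$ is at least $\exp(c_s\eta^{-1/3})$ for some $c_s>0$. We do not claim that this last bound is sharp.

\section{Conclusion}
\label{sec:conc}
We have determined, with its constant, how closely a long 1D filter bank with the Haar low-pass filter can imitate Haar while having Sobolev smoothness $s\geq s_0>1/2$. Smoothness itself is no obstacle, and the Bi-Haar perturbation $2^{-5}$ can be replaced by any positive number. The obstacle is length, since the optimal perturbation decreases only as $\pi^2/\log_2^3(L/s)$. The result is asymptotic. Our filters are far too long for practical denoising, and the optimum for small $L$ is not determined here. The case of continuous synthesis functions which lie in no $H^s$ with $s>1/2$ is also left open.

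\appendix
\section{Closest approach to the Nyquist frequency}
\label{app:hit}
Both bounds use an instance of the exponential law for hitting times (see e.g.\ \cite{Hirata1993}). We include a proof. From now on, $C$ and $c$ denote positive absolute constants which may change from line to line.

\begin{lem}
\label{lem:hit}
Let $x$ be uniform on $[0,1)$ and $M_n(x):=\min_{0\leq i<n}\delta(2^ix)$. Then $nM_n$ converges in law, and with all moments, to a variable $T$ with $\Pr(T>t)=e^{-2t}$. In particular, the limiting second and third moments are $\bE T^2=1/2$ and $\bE T^3=3/4$.
\end{lem}

\begin{pf}
For $0<v\leq1/4$, the events $A_i=\{\delta(2^ix)\leq v\}$ have probability $2v$. If $A_0$ and $A_i$ both hold, with $i\geq1$, then $1/4\leq\|2^ix\|\leq2^iv$. So $A_0\cap A_i$ is empty unless $2^{-i}\leq4v$. Since $A_0$ is an interval and $A_i$ has period $2^{-i}$, in the latter case we have $\Pr(A_0\cap A_i)\leq2v(2v+2^{-i})\leq12v^2$. Stationarity and Bonferroni's inequalities give
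\[ 2vb-6v^2b^2\leq\Pr(M_b\leq v)\leq2vb\qquad(b\geq1). \]

Now let $v\to0$, $b=\lceil v^{-1/2}\rceil$ and $\ell=\lceil2\log_2(1/v)\rceil$. Rounding $v$ down or up to a multiple of $2^{-\ell}$ changes it by a factor $1+O(v)$. After rounding, $A_i$ depends, up to a null set, only on the binary digits $i+1,\dots,i+\ell$ of $x$. Divide the times $0,\dots,n-1$ into groups of $b$, separated by gaps of $\ell$. Different groups are independent, so
\[ \Pr(M_n>v)\leq\big(1-2vb(1+o(1))\big)^{\lfloor n/(b+\ell)\rfloor}, \]
where the $o(1)$ does not depend on $n$. A lower bound of the same form holds after subtracting $O(v(n\ell/b+b))$ for the times outside the groups. Taking $v=t/n$ proves the convergence in law.

The upper bound also gives $\Pr(M_n>v)\leq Ce^{-cnv}$ for all $n$ and all $v$ below an absolute constant. This extends to all $v$ by monotonicity, since $M_n\leq1/2$. Hence the moments converge. \qed
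\end{pf}

\section{Proof of Proposition~\ref{prop:lower}}
\label{app:lower}
\begin{pf}
Fix $\eps\in(0,1/2)$. Let $b$ be the least positive integer with $(1-\eps)b(b-1)\geq(1+\eps)K$, and put $n=b^2$ and $k=n-b$. Then
\begin{equation}
\label{eq:param}
n\sim\frac{1+\eps}{1-\eps}K,\qquad L\,2^{-(1-\eps)k}\leq s\,2^{-\eps K}.
\end{equation}
For a binary word $w$ of length $k$, let $I_w\subset[0,1]$ be the closed dyadic interval of the numbers having an expansion that starts with $w$. Define
\[ \mu(w)=\max_{I_w}|Q|,\qquad\beta(w)=(1-\mu(w))_+,\qquad\gamma(w)=\min_{x\in I_w}|\cos\pi x| . \]
On $I_w$, the integrand of $D$ is at least $\beta(w)^2\gamma(w)^2$. A word $y\in\{0,1\}^n$ has $n$ cyclic windows $w_i=y_{i+1}\cdots y_{i+k}$, $0\leq i<n$, the indices being taken modulo $n$. If $y$ is uniform, so is each $w_i$. Therefore
\begin{equation}
\label{eq:cyc}
nD\geq\bE\sum_{i<n}\beta(w_i)^2\gamma(w_i)^2 .
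\end{equation}
Call $y$ \emph{open} if $\sum_{i<n}\beta(w_i)^2\leq(1-\eps)^2$. In Steps 1--3 we show that, for $K$ large enough in terms of $\eps$ and $s_0$, fewer than $\eps2^n$ words are open. Suppose on the contrary that there are at least $\eps2^n$ of them.

\smallskip\noindent\emph{Step 1: a random frequency built from open words.}
Cut each word into $b$ blocks of $b$ digits. A \emph{line} is a set of $2^b$ words which agree outside one given block; there are $b2^{n-b}$ lines. Put $\theta=\eps/b$. We prune the set of open words in the usual way: as long as some line contains at least one but fewer than $\theta2^b$ of the remaining words, we delete these words. Each line is used at most once, so fewer than $\eps2^n$ words are deleted. We are left with a non-empty set $G$ of open words, such that every line meeting $G$ contains at least $\theta2^b$ of its elements.

Start from any word of $G$. Resample its blocks in the order $1,2,\dots,b,1,2,\dots$, each time uniformly among the values which keep the word in $G$, and write the new blocks one after the other. Any $b$ consecutive blocks of this sequence form a cyclic rotation of an open word.

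Let $N$ be a multiple of $b$. Keep the first $N+n$ digits of the sequence, continue with independent fair digits, and let $X\in[0,1]$ be the number with this expansion. Given the past, each block of $X$ takes any given value with probability at most $\theta^{-1}2^{-b}$. Put $\kappa=b^{-1}\log_2(1/\theta)$, which tends to $0$ as $K\to\infty$. Then
\begin{equation}
\label{eq:dens}
X\text{ has a density bounded by }2^{\kappa(N+n)} .
\end{equation}
Any $p$ consecutive digits meet at most $p/b+2$ blocks, so they take prescribed values with probability at most $\theta^{-2}2^{-(1-\kappa)p}$. Take $K$ so large that $\kappa\leq\eps/2$. Covering an arc by a bounded number of dyadic intervals of comparable length, we obtain
\begin{equation}
\label{eq:frost}
\Pr\big(\|2^iX-x_0\|\leq t\big)\leq C\theta^{-2}t^{1-\eps/2}
\end{equation}
for all $i\geq0$, all real $x_0$ and all $t>0$.

\smallskip\noindent\emph{Step 2: $Q$ attenuates this frequency very little.}
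For $0\leq i<N$, let $W_i$ be the word formed by the digits $i+1,\dots,i+k$ of $X$. Since $k=n-b$, the $b$ words $W_i$ which start in a given block all lie within $b$ consecutive blocks. They are thus cyclic windows, at distinct positions, of one open word. Hence each has $\beta(W_i)\leq1-\eps$, and the sum of these $b$ values is at most $\sqrt b$ by the Cauchy--Schwarz inequality. As $\ln\mu\geq\ln(1-\beta)\geq-\beta/\eps$ when $\beta\leq1-\eps$, we get
\begin{equation}
\label{eq:mu}
\sum_{i<N}\ln\mu(W_i)\geq-\frac{N}{\eps\sqrt b}.
\end{equation}

Next we compare $\mu(W_i)$ with $|Q(2^iX)|$. Write $|Q(x)|=A\prod_\nu|e^{2\pi\ri x}-\zeta_\nu|$, with at most $4L$ non-zero roots $\zeta_\nu=|\zeta_\nu|e^{2\pi\ri x_\nu}$. The distance from $e^{2\pi\ri x}$ to the ray through $\zeta_\nu$ is at least $\sin(\pi\|x-x_\nu\|)\geq2\|x-x_\nu\|$. Moreover, each factor varies by at most $2\pi2^{-k}$ on $I_{W_i}$, and this interval contains $2^iX$ modulo $1$. Therefore
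\[ \ln\mu(W_i)-\ln|Q(2^iX)|\leq\sum_\nu\ln\Big(1+\frac{\pi2^{-k}}{\|2^iX-x_\nu\|}\Big). \]
By (\ref{eq:frost}), each term on the right has expectation at most
\[ C\theta^{-2}\int_0^\infty\Big(\frac{\pi2^{-k}}{e^t-1}\Big)^{1-\eps/2}dt\leq2^{-(1-\eps)k} \]
for large $K$, because the integral converges and $\theta^{-2}=n/\eps^2$. Together with (\ref{eq:param}) and (\ref{eq:mu}), this gives
\begin{equation}
\label{eq:logQ}
\bE\sum_{i<N}\ln|Q(2^iX)|\geq-N\omega,\qquad\omega:=\frac1{\eps\sqrt b}+4s\,2^{-\eps K}.
\end{equation}

\smallskip\noindent\emph{Step 3: contradiction with smoothness.}
Iterating $\hat\phi(2x)=m(x)\hat\phi(x)$, we have
\[ |\hat\phi(2^Nx)|=|\hat\phi(x)|\,\frac{|\sin\pi2^Nx|}{2^N|\sin\pi x|}\prod_{i<N}|Q(2^ix)| . \]
Substitute $\xi=2^Nx$ with $0<x<1$, and use $|\sin\pi x|\leq1$ and (\ref{eq:dens}):
\[ \int|\xi|^{2s}|\hat\phi(\xi)|^2d\xi\geq2^{(2s-1)N-\kappa(N+n)}\,\bE\Big[X^{2s}|\hat\phi(X)|^2\sin^2(\pi2^NX)\prod_{i<N}|Q(2^iX)|^2\Big]. \]
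The function $\hat\phi$ is entire and $\hat\phi(0)=1$, so it has finitely many zeros in $[0,1]$, each of finite order. By (\ref{eq:frost}), the expectations of $\ln X$, $\ln|\hat\phi(X)|$ and $\ln|\sin\pi2^NX|$ are thus bounded below independently of $N$. By Jensen's inequality and (\ref{eq:logQ}), the right-hand side is at least $A'\,2^{(2s-1-\kappa)N}e^{-2N\omega}$, where $A'>0$ does not depend on $N$. The left-hand side is finite, so letting $N\to\infty$ yields
\[ (2s-1)\ln2\leq\kappa\ln2+\frac2{\eps\sqrt b}+8s\,2^{-\eps K}. \]
Divide by $s$. The left side is then at least $(2-1/s_0)\ln2>0$, whereas the right side tends to $0$ as $K\to\infty$, uniformly in $s\geq s_0$. This contradiction shows that fewer than $\eps2^n$ words are open.

\smallskip\noindent\emph{Step 4: the cost of the other words.}
Let $y$ be uniform and $\Gamma=n\min_{i<n}\gamma(w_i)$. We claim that $\Gamma\to\pi T$ in law. Extend $y$ by fair digits to a uniform $x\in[0,1]$, and let $\ell=\lceil2\log_2n\rceil$. For $i<n-\ell$, the window $w_i$ shares its first $\ell$ digits with $2^ix$ modulo $1$, so that $\gamma(w_i)=\sin(\pi\delta(2^ix))+O(n^{-2})$. For fixed $t$, the probability that one of the other $\ell$ windows has $\gamma(w_i)\leq t/n$ is $O(\ell/n)$. The claim now follows from Lemma~\ref{lem:hit}.

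By (\ref{eq:cyc}), for every $t>0$,
\[ n^3D\geq(1-\eps)^2\,\bE\big[\Gamma^21_{\{y\text{ is not open}\}}\big]\geq(1-\eps)^2\big(\bE\min(\Gamma,t)^2-\eps t^2\big). \]
The last expression does not depend on $Q$. Let $K\to\infty$, then $\eps\to0$, and finally $t\to\infty$. In view of (\ref{eq:param}), we obtain $\liminf K^3D\geq\pi^2\bE T^2=\pi^2/2$. \qed
\end{pf}

\section{Proof of Proposition~\ref{prop:upper}}
\label{app:upper}
\begin{pf}
We take $k$ larger than a suitable absolute constant.

\smallskip\noindent\emph{Step 1: the notches.}
The set $E$ is even and $1$-periodic, and it contains $\{\delta\leq k^{-2}\}$. Since $2^k\rho=k^{-2}$, its $\rho$-neighborhood is contained in
\[ E^+:=\big\{x:\ \delta(x)\leq\tfrac15\ \text{ and }\ \delta(x)\leq\delta(2^ix)+3k^{-2}\ \text{ for }1\leq i\leq k\big\}. \]
Thus $f_*$ is an even trigonometric polynomial of degree $O(1/\rho)$, with $0\leq f_*\leq1$, $f_*\geq15/16$ on $E$, and $f_*\leq1/16$ outside $E^+$.

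On $E$ we have $f_0\leq4^{-k^4}\leq1/16$. Outside $E^+$ we have $\delta>k^{-2}$, and so $f_1=(\cos\pi\delta)^{2k^4}\leq e^{-\pi^2}\leq1/16$. Since $f_0+f_1\leq1$ and $1-f=f_0+(1-f_0-f_1)(1-f_*)$, it follows that
\[ f_1\leq f\leq1-f_0,\qquad 1-f\leq\tfrac18\ \text{ on }E,\qquad f\leq\tfrac18\ \text{ outside }E^+ . \]
By the first of these relations, both $1-f(x)$ and $f(x+1/2)$ are at most $1-f_1(x)\leq k^4\cos^2\pi x\leq\pi^2k^4\delta(x)^2$.

The polynomial (\ref{eq:BR}) is the probability of at least $R$ successes in $2R-1$ trials. Hence, on $[0,1]$, we have $0\leq B_R\leq1$, $1-B_R(p)=B_R(1-p)$ and $B_R(p)\leq(4p)^R$. If $p\leq\min(1/8,\pi^2k^4\delta^2)$, then
\[ B_R(p)\leq2^{\sigma-R}(4\pi^2k^4\delta^2)^\sigma\leq(2^{-k^3}\delta^2)^\sigma . \]
Note also that $x+1/2\notin E^+$ when $\delta(x)\leq1/4$. We conclude that $0\leq\chi\leq1$ and
\begin{align}
1-\chi(x)&\leq(2^{-k^3}\delta(x)^2)^\sigma&&\text{if }x\in E,\label{eq:chi1}\\
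\chi(x+1/2)&\leq(2^{-k^3}\delta(x)^2)^\sigma&&\text{if }\delta(x)\leq1/4,\label{eq:chi2}\\
\chi(x)&\leq2^{-R}&&\text{if }x\notin E^+.\label{eq:chi3}
\end{align}

\smallskip\noindent\emph{Step 2: length.}
The function $\chi$ is an even trigonometric polynomial of degree $O(Rk^22^k)=O(sk^52^k)$, and $\chi(0)=0$. So $V(x)=\chi(x)\cot\pi x$ is a real odd trigonometric polynomial of no larger degree. Then $U(x)=-V(x)-V(x+1/2)$ is real, odd and $\frac12$-periodic. It therefore has the form used in the last line of the algorithm, which is (\ref{eq:QU}) for an odd $u$. This proves (i).

\smallskip\noindent\emph{Step 3: smoothness.}
Define
\[ P(x):=\cos^2(\pi x)Q(x)=\cos^2(\pi x)\big(1-\chi(x)\big)+\sin^2(\pi x)\,\chi(x+1/2). \]
Then $0\leq P\leq1$ and $P(x)+P(x+1/2)=1$. By (\ref{eq:chi1}) and (\ref{eq:chi2}), $P\leq(2^{-k^3}\delta^2)^\sigma$ on $E$. We prove by induction on $N$ that
\begin{equation}
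\label{eq:decay}
\prod_{0\leq i<N}P(2^ix)\leq2^{\sigma(k^3-N)}\qquad\text{whenever }\delta(x)\leq\tfrac16 .
\end{equation}
This is trivial for $N\leq k^3$, so let $N>k^3$. If a point with $\delta\leq1/6$ is not in $E$, then within $k$ doublings it reaches a point where $\delta$ is smaller by more than $k^{-2}$. This can happen at most $k^2/6$ times in succession. Hence $y=2^ix\in E$ for some $i\leq k^3/6<N$.

If $\delta(y)=0$, the product vanishes. Otherwise, let $t$ be the least integer with $2^t\delta(y)\geq1/3$. Then $t\geq1$ and $2^t\delta(y)<2/3$. As $2^ty\equiv\pm2^t\delta(y)$ modulo $1$, we have $\delta(2^ty)\leq1/6$. Moreover,
\[ P(y)\leq2^{-\sigma(k^3+t)}\leq2^{-\sigma(i+t)} . \]
If $i+t\geq N$, this proves (\ref{eq:decay}). If not, we multiply it by the induction hypothesis for the point $2^ty$ and the length $N-i-t$.

Put $F(\xi)=\prod_{j\geq1}P(2^{-j}\xi)$. Writing $|\xi|=2^Nx$ with $1/3\leq x<2/3$, we see from (\ref{eq:decay}) that $F(\xi)=O(|\xi|^{-\sigma})$. Since $P(x)=m(x)e^{\pi\ri x}\cos\pi x$, we also have
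\begin{equation}
\label{eq:F}
F(\xi)=\hat\phi(\xi)\,\overline{\widehat{1_{[0,1]}}(\xi)}=\hat\phi(\xi)\,\frac{e^{2\pi\ri\xi}-1}{2\pi\ri\xi}.
\end{equation}
Thus the Fourier transform of $\phi(\cdot+1)-\phi$ is $O(|\xi|^{-s-1})$, and this difference lies in $H^s$. By summation, so does $\phi(\cdot+n)-\phi$ for every $n\geq1$. For large $n$ the two terms have disjoint compact supports, and multiplying by a smooth cut-off gives $\phi\in H^s$.

Biorthogonality follows by the usual argument. The continuous periodic function $S(x)=\sum_{n\in\bZ}F(x+n)$ satisfies
\[ S(2x)=P(x)S(x)+P(x+1/2)S(x+1/2), \]
and $P>0$ on $[-1/4,1/4]$ by (\ref{eq:chi3}). If $S$ attains its maximum or its minimum at $x_0\in[-1/2,1/2]$, it therefore does so at $x_0/2,x_0/4,\dots$, and hence at $0$. So $S\equiv S(0)=1$, which by (\ref{eq:F}) is the biorthogonality relation. This proves (ii).

\smallskip\noindent\emph{Step 4: cost.}
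When $\delta(x)\leq1/4$, we have $|\cot\pi x|=\tan\pi\delta(x)\leq1$ and $|\tan\pi x|\leq1/(\pi\delta(x))$. By (\ref{eq:chi2}) and (\ref{eq:chi3}), $|U|\leq1_{E^+}\tan\pi\delta+2^{1-k^3}$ on this set. As $U$ is $\frac12$-periodic,
\begin{equation}
\label{eq:cost}
\eta=2\int_{1/4}^{3/4}U^2\leq2\int_0^11_{E^+}(x)\tan^2\pi\delta(x)\,dx+O(2^{-k^3}).
\end{equation}
Let $x$ be uniform on $[0,1)$, let $\ell=\lceil2\log_2k\rceil$, and let $y$ be the fractional part of $2^\ell x$. If $x\in E^+$, then
\[ \delta(x)\leq Y:=\min\big(\tfrac15,\ M_{k-\ell}(y)+3k^{-2}\big). \]
Given $y$, the point $x$ is uniform on a grid of step $2^{-\ell}\leq k^{-2}$. Comparing the sum over this grid with an integral on each side of $1/2$, we bound the last integral in (\ref{eq:cost}) by
\[ 2\,\bE\int_0^{Y+k^{-2}}\tan^2\pi t\,dt=\frac{2\pi^2}3\,\bE(Y+k^{-2})^3+O\big(\bE(Y+k^{-2})^5\big). \]
By Lemma~\ref{lem:hit}, this equals $(\frac{2\pi^2}{3}\cdot\frac34+o(1))k^{-3}=(\frac{\pi^2}{2}+o(1))k^{-3}$, and it does not depend on $s$. This proves (iii). \qed
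\end{pf}

\section{Proof of Proposition~\ref{prop:tests}}
\label{app:tests}
\begin{pf}
We bound $\Delta_\alpha$ and $\Theta$ in terms of $\eta$. The proposition then follows from Theorem~\ref{thm:main} and Proposition~\ref{prop:upper}. Write $z=z_\alpha\geq0$ and $\bar\Phi=1-\Phi$.

\smallskip\noindent\emph{Lower bound for $\Delta_\alpha$.}
Fix $u\neq0$. Let $\lambda\to\infty$, and take the least $k_0\geq1$ with $p_H\leq\alpha$, so that $k_0/\sqrt\lambda\to z$. The pair $(d^h,d^u)/\sqrt\lambda$ converges to a pair $(Z,Z')$ of standard normal variables with correlation $r$, and the joint \textit{cdf} converges uniformly. Given $Z'$, the variable $Z$ is $\mathcal N(rZ',1-r^2)$. Any rule which guesses from $Z'$ whether $Z\geq z$ therefore errs with probability at least
\[ \Psi(r):=\bE\,\bar\Phi\Big(\frac{|z-rZ'|}{\sqrt{1-r^2}}\Big)=\sqrt\eta\int_{-\infty}^\infty\bar\Phi(|t|)\,\Phi'\Big(\frac zr+t\sqrt\eta\Big)dt . \]
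Hence $\Delta_\alpha(u)\geq\Psi(r)$. The first expression shows that $\Psi$ is positive and continuous on $[0,1)$. It is thus bounded away from $0$ when $\eta$ is. The second shows that, as $\eta\to0$,
\[ \Psi(r)\sim\sqrt{2/\pi}\,\Phi'(z)\sqrt\eta=\pi^{-1}e^{-z^2/2}\sqrt\eta . \]

\smallskip\noindent\emph{Upper bound for $\Delta_\alpha$.}
Let $u$ be odd, and let $W$ be the sum over $l$ in (\ref{eq:lift}). Since $u_0=0$, $W$ is independent of $d^h$. It is centered, with variance $\tau=\lambda\eta$. Put $J=\lfloor W+1/2\rfloor$. Then $|J|\leq2|W|$, so $\bE|J|\leq\bE J^2\leq4\tau$.

The event $d^u\geq r(k_0-1/2)$ is the event $d^h+J\geq k_0$. Given $J$, the two tests thus disagree for exactly $|J|$ values of $d^h$, all within $|J|$ of $k_0$. Let $q$ be the probability of disagreement. It suffices to prove that
\begin{equation}
\label{eq:q}
\limsup q/\sqrt\eta\leq\sqrt{2/\pi}\,\Phi'(z)
\end{equation}
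along every sequence of $(u,\lambda,k_0)$ with $p_H\leq\alpha$, $\eta\to0$ and $\tau\to\tau_0\in[0,\infty]$.

The local limit theorem states that $\sqrt\lambda\Pr(d^h=i)=\Phi'(i/\sqrt\lambda)+o(1)$ as $\lambda\to\infty$, uniformly in $i\in\bZ$. In particular, $\Pr(d^h=i)\leq C/\sqrt\lambda$ for all $\lambda$. If $\tau_0=0$, then $q\leq4C\tau/\sqrt\lambda=4C\sqrt{\tau\eta}$, and (\ref{eq:q}) holds.

If $\tau_0>0$, then $\lambda\to\infty$ and $k_0\geq(z-o(1))\sqrt\lambda$. Since $\Phi'$ is $1$-Lipschitz and decreases on $[0,\infty)$,
\[ q\leq\frac{\Phi'(z)+o(1)}{\sqrt\lambda}\,\bE|J|+\frac{\bE J^2}\lambda\leq\big(\Phi'(z)+o(1)\big)\sqrt\eta\,\frac{\bE|J|}{\sqrt\tau}+4\eta . \]
The variable $W/\sqrt\tau$ is compound Poisson, with mean $0$, variance $1$ and jumps of size at most $\lambda^{-1/2}$. It therefore tends to $\mathcal N(0,1)$ and is uniformly integrable. If $\tau_0=\infty$, this gives $\bE|J|/\sqrt\tau\to\sqrt{2/\pi}$. If $\tau_0<\infty$, it gives
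\[ \bE|J|\to2\sum_{i\geq1}\bar\Phi\Big(\frac{i-1/2}{\sqrt{\tau_0}}\Big)\leq2\int_0^\infty\bar\Phi\Big(\frac t{\sqrt{\tau_0}}\Big)dt=\sqrt{2\tau_0/\pi}, \]
because $\bar\Phi$ is convex on $[0,\infty)$. In both cases (\ref{eq:q}) follows.

\smallskip\noindent\emph{Bounds for $\Theta$.}
Since $2-2r\sim\eta$ as $\eta\to0$, it suffices to show that, for every $u$,
\begin{equation}
\label{eq:Theta}
\min(2-2r,\ 2-\sqrt3)\leq\Theta(u)\leq2-2r .
\end{equation}
The integral in the definition of $\Theta$ is the minimum of $\bE(d^u-Y)^2$ over all couplings of $d^u$ with a variable $Y$ distributed as $d^h$. Taking $Y=d^h$ gives the upper bound.

For the lower bound, note that $d^u$ is a weighted sum of independent $\cP(\lambda/2)$ counts. The weights are $r(u_0\pm1)$, and each $ru_l$ with $l\neq0$ taken twice. They sum to $0$, and their squares sum to $2$. Let $g_+>0$ be the largest weight and $-g_-<0$ the smallest. If these are the two weights $r(u_0\pm1)$, then $g_++g_-=2r$. Otherwise one of them occurs twice, and the Cauchy--Schwarz inequality gives $g_++g_-\leq\sqrt3$.

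Let $d'$ be $d^u$ clipped to $[-g_-,g_+]$. It differs from $d^u$ only if the total count is at least $2$, so $\bE(d^u-d')^2=O(\lambda^2)$ as $\lambda\to0$. As $Y$ is symmetric and integer-valued, $\bE Y_+=\bE Y_-\leq\lambda/2$. For every coupling, we thus have
\[ \bE[d^uY]\leq\bE[d'Y]+O(\lambda^{3/2})\leq(g_++g_-)\lambda/2+O(\lambda^{3/2}). \]
Letting $\lambda\to0$ gives $\Theta(u)\geq2-(g_++g_-)$, which proves (\ref{eq:Theta}). \qed
\end{pf}

\section{Proof of Proposition~\ref{prop:anyL}}
\label{app:anyL}
\begin{pf}
Write $\xi=2^Nx$ with $x\in[1/4,1/2]$. By (\ref{eq:mask}),
\[ |\hat\phi(\xi)|=\frac{|\sin\pi\xi|}{\pi\xi}\prod_{i=-\infty}^{N-1}|Q(2^ix)| . \]
Put $v=1/(32N)$. Remove the $x$ for which $\|2^Nx\|\leq1/32$, and those for which $\delta(2^ix)\leq v$ for some $0\leq i<N$. Each of these two sets has measure at most $1/16$, so the remaining set $\Omega\subset[1/4,1/2]$ has measure at least $1/8$.

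Recall that $|Q-1|=|U\tan\pi x|$. For $0\leq i<N$, the invariance of Lebesgue measure under doubling and the Cauchy--Schwarz inequality give
\[ \int_\Omega|Q(2^ix)-1|\,dx\leq\sqrt\eta\,\Big(\int_0^11_{\{\delta(t)>v\}}\tan^2\pi t\,dt\Big)^{1/2}\leq C\sqrt{N\eta}. \]
For $i<0$, the same integral is at most $2^{-i}\int_0^{2^{i-1}}|U(t)|\tan\pi t\,dt\leq C2^{i/2}\sqrt\eta$. Hence
\[ \int_\Omega\ \sum_{i=-\infty}^{N-1}|Q(2^ix)-1|\,dx\leq C\sqrt{N^3\eta}. \]
If $N^3\eta$ is below a small absolute constant, Markov's inequality shows that the sum is at most $1/2$ on a subset of $\Omega$ of measure at least $1/16$. On this subset, the product is at least $1/2$ and $|\sin\pi\xi|\geq\sin(\pi/32)$. It fills at least a quarter of $[1/4,1/2]$, as required. \qed
\end{pf}

\end{document}
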